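\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\bm}{\mathbf m}
\newcommand{\bB}{\mathbf B}
\newcommand{\tN}{\widetilde{\mathcal N}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Non-Gaussian deviations]{Non-Gaussian deviations of determinantal point processes associated with higher Landau levels}
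\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_p=\frac1p\Delta^{L^p}+V$ be the Bochner-Schr\"odinger operator on a $2n$-dimensional manifold of bounded geometry with uniformly non-degenerate magnetic field. We consider the determinantal point process of its spectral projection for an interval $I$ whose endpoints lie in gaps between the local Landau levels, and ask how far into the tails its linear statistics remain Gaussian. For a compactly supported Lipschitz test function $f$, we find the logarithmic asymptotics of the Laplace transform at parameters of order $\sqrt p$. The limit is the integral of an explicit convex function of $df$. This function is quadratic if and only if $I$ contains the lowest Landau level. Otherwise it interpolates between two different quadratic forms, and on surfaces it is expressed through the law of the smallest eigenvalue of a Wishart matrix. We also find the microscopic limit of the process conditioned on a deviation of the corresponding size. On compact manifolds, we prove a large deviation principle with speed $p^n$ for the fluctuation field.
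\end{abstract}

\maketitle

\section{Introduction}
\subsection{General setting}
Our data are a connected complete Riemannian manifold $(X,g)$ of dimension $2n$, a Hermitian line bundle $L$ over $X$ with a Hermitian connection of curvature $R^L$, and a smooth real function $V$. We assume bounded geometry throughout: the injectivity radius is positive, and the Riemann tensor, $R^L$ and $V$ are bounded together with all their covariant derivatives.

Put $\bB=iR^L$. Every tangent space $T_xX$ has an orthonormal frame $e_1,\dots,e_{2n}$, which we call adapted, in which
\[
\bB_x=\sum_{j=1}^n a_j(x)\,e^{2j-1}\wedge e^{2j},\qquad 0\le a_1(x)\le\dots\le a_n(x).
\]
We assume that $\inf_X a_1>0$. The Liouville measure is $\Omega=a_1\cdots a_n\,dv_X$.

The Bochner-Schr\"odinger operator on sections of $L^p=L^{\otimes p}$ and its model on $L^2(T_xX)$ are
\[
H_p=\frac1p(\nabla^{L^p})^*\nabla^{L^p}+V,\qquad
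\cH_x=-\sum_{l=1}^{2n}\Big(\frac{\partial}{\partial Z_l}-\frac i2\bB_x(Z,e_l)\Big)^2+V(x).
\]
The eigenvalues of $\cH_x$ are the local Landau levels
\[
\Lambda_\bk(x)=\sum_{j=1}^n(2k_j+1)a_j(x)+V(x),\qquad \bk\in\ZZ_+^n .
\]
Let $\Sigma$ be the closure of the set of all their values. We fix a bounded interval $I=(\alpha,\beta)$ that meets $\Sigma$ and satisfies $\alpha,\beta\notin\Sigma$. Then
\[
\cK=\{\bk\in\ZZ_+^n:\Lambda_\bk(x)\in I\}
\]
is finite, non-empty and independent of $x$. We write $r=|\cK|$. The condition $0\in\cK$ says that $I$ contains the lowest Landau level.

Let $P_p$ and $\cP_x$ be the spectral projections of $H_p$ and $\cH_x$ for $I$. We study the determinantal point process $\{x_i\}$ on $X$ associated with $P_p$, which was introduced by Kordyukov \cite{Kor26}. Set
\[
\cN_p[f]=\sum_if(x_i),\qquad \tN_p[f]=\cN_p[f]-\EE\,\cN_p[f],\qquad M_p=\Big(\frac p{2\pi}\Big)^n .
\]

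For a covector $\xi\in T_x^*X$, put
\begin{equation}\label{eq:w}
w_j=\frac{\xi(e_{2j-1})+i\xi(e_{2j})}{\sqrt{2a_j(x)}},\qquad u_j=|w_j|^2,
\end{equation}
and define two quadratic forms by
\[
|\xi|_\bB^2=2\sum_{j=1}^n u_j,\qquad |\xi|_I^2=2\sum_{j=1}^n(r+2\gamma_j)u_j,\qquad
\gamma_j=\sum_{\bk\in\cK,\ \bk-\epsilon_j\notin\cK}k_j .
\]
Here $\epsilon_1,\dots,\epsilon_n$ is the standard basis of $\ZZ^n$. The numbers $r+2\gamma_j$ are the coefficients called $\alpha_j$ in \cite{Kor26}. It is shown there that, for $f\in C^1_c(X)$,
\begin{equation}\label{eq:var}
\mathbb V[\cN_p[f]]=\frac{M_p}{2p}\Big(\int_X|df|_I^2\,\Omega+o(1)\Big).
\end{equation}
For compact $X$ and $n\geq2$, a central limit theorem is deduced from this formula.

A Gaussian variable with variance $\mathbb V$ has logarithmic Laplace transform $t^2\mathbb V/2$. We ask for which $t$ this describes $\tN_p[f]$, and what replaces the form $|\cdot|_I^2$ when it ceases to do so.

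\subsection{Statement of the main results}
For $w\in\CC^n$, consider the Gram determinant of the shifted monomials
\begin{equation}\label{eq:D}
D(u)=\det\left(\frac1{\pi^n\sqrt{\bk!\,\bl!}}\int_{\CC^n}(\zeta+w)^\bk\,\overline{(\zeta+w)}^{\,\bl}\,e^{-|\zeta|^2}d\zeta\right)_{\bk,\bl\in\cK}.
\end{equation}
We will see that it depends only on $u=(|w_1|^2,\dots,|w_n|^2)$. With $u$ given by \eqref{eq:w}, define
\begin{equation}\label{eq:Phi}
\Phi_x(\xi)=\frac r4|\xi|_\bB^2+\log D(u),\qquad \xi\in T^*_xX .
\end{equation}

\begin{thm}\label{th:laplace}
Let $f$ be a real Lipschitz function with compact support. As $p\to\infty$, the functions
\[
\Psi_p(s)=\frac1{M_p}\log\EE\exp\big(s\sqrt p\,\tN_p[f]\big)
\]
converge with all derivatives, uniformly on compact subsets of $\RR$, to
\[
\Psi(s)=\int_X\Phi_x(s\,df_x)\,\Omega(x).
\]
In particular, for $m\ge2$ the $m$th cumulant of $\cN_p[f]$ is $M_p\,p^{-m/2}(\Psi^{(m)}(0)+o(1))$.
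\end{thm}

\begin{thm}\label{th:Phi}
The function $D$ is a polynomial with non-negative coefficients and constant term $1$. The function $\Phi_x(\xi)$ is independent of the adapted frame, continuous on $T^*X$ and strictly convex in $\xi$. Uniformly in $x$,
\begin{equation}\label{eq:two}
\Phi_x(\xi)=
\begin{cases}
\frac14|\xi|_I^2+O(|\xi|^4), & \xi\to0,\\[2pt]
\frac r4|\xi|_\bB^2+O(\log|\xi|), & \xi\to\infty .
\end{cases}
\end{equation}
If $0\in\cK$, then $D\equiv1$ and $\Phi_x$ is quadratic. If $0\notin\cK$, then the two forms in \eqref{eq:two} are different at every point, so that $\Phi_x$ is not quadratic.

For a given $f$, the function $\Psi$ is quadratic if and only if $|df|_I^2=r|df|_\bB^2$ almost everywhere. When $0\notin\cK$, this fails for some $f\in C_c^\infty(X)$, and for every non-constant $f$ if $n=1$.
\end{thm}

Thus \eqref{eq:var} governs the Laplace transform for all $t=o(\sqrt p)$. It continues to do so for $t$ of order $\sqrt p$, for all $f$, exactly when $I$ contains the lowest Landau level.

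The same distinction appears on the microscopic scale. Regard $\xi\in T_x^*X$ as a linear function on $T_xX$. The kernel of $\cP_x$ has Gaussian decay, so $e^{\xi/2}\cP_xe^{-\xi/2}$ is a bounded idempotent on $L^2(T_xX)$. Let $\Pi_{x,\xi}$ be the orthogonal projection onto its range.

\begin{thm}[Conditioning on a deviation]\label{th:cond}
Let $f$ be a non-constant real Lipschitz function with compact support, and let $y>0$. Let $s>0$ be the unique solution of $\Psi'(s)=y$, and put
\[
\mathcal E_p=\big\{\tN_p[f]\ge yM_p/\sqrt p\big\}.
\]
\begin{enumerate}
\item[(i)] We have $M_p^{-1}\log\PP(\mathcal E_p)\to\Psi(s)-sy$.
\item[(ii)] Let $f$ be differentiable at $x$. The process conditioned on $\mathcal E_p$, viewed in the chart $Z\mapsto\exp_x(Z/\sqrt p)$, converges in law to the determinantal process of $\Pi_{x,s\,df_x}$.
\item[(iii)] The process of $\Pi_{x,\xi}$ is stationary and has the same intensity as the process of $\cP_x$. If $0\in\cK$, the two processes have the same law for every $\xi$. If $0\notin\cK$, their laws differ for all $\xi$ outside a proper real algebraic subset of $T_x^*X$.
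\end{enumerate}
\end{thm}

When $X$ is compact, the number of points is $N_p\sim rM_p\int_X\Omega$. In this case we consider the fluctuation field
\[
\nu_p=\frac{\sqrt p}{M_p}\Big(\sum_i\delta_{x_i}-\EE\sum_i\delta_{x_i}\Big).
\]
Let $\Phi_x^*$ be the Legendre transform of $\Phi_x$, a function on $T_xX$.

\begin{thm}[Large Deviation Principle]\label{th:ldp}
Let $X$ be compact and $m>n+1$. The fields $\nu_p$ satisfy a large deviation principle in the real Sobolev space $H^{-m}(X)$, with speed $M_p$ and good rate function
\[
\mathcal I(\nu)=\min_v\int_X\Phi_x^*(v(x))\,\Omega(x).
\]
The minimum is over all $L^2$ vector fields $v$ such that $\langle\nu,f\rangle=\int_Xdf(v)\,\Omega$ for every $f\in C^\infty(X)$. It is $+\infty$ if there is no such $v$.
\end{thm}

Informally, $v/(r\sqrt p)$ is the mean displacement of the points. The Gaussian approximation breaks down when this displacement is comparable with the magnetic length $p^{-1/2}$.

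\subsection{Discussion and related works}
For holomorphic sections of a positive line bundle, Berman proved convergence of the Laplace transform on the scale of the central limit theorem for Lipschitz test functions \cite{Berman18}. He also proved a large deviation principle with speed $p^{n+1}$ \cite{Berman14}, which corresponds to $t$ of order $p$. In \cite[\S7]{Berman18} he explains heuristically how the limiting variance arises from the rate function. In that setting one quadratic form governs the whole range $t=o(p)$, for smooth test functions.

The processes of higher Landau levels in the plane were introduced by Shirai \cite{Shirai15}. They are examples of Weyl-Heisenberg ensembles \cite{APRT17}. Haimi and Wennman \cite{HW19} proved the central limit theorem for their finite versions and found the different variances of the pure and the full ensembles. Laguerre polynomials in the Laplacian occur in their formula for the cumulants, which they use to show that the higher cumulants tend to zero. Haimi and Romero \cite{HR22} extended asymptotic normality to general planar kernels.

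The closest earlier result on deviations is due to Fenzl and Lambert \cite{FL22}. They treat the number of points in a disc for one Landau level in the plane, using rotation invariance to reduce to independent variables. They find a crossover regime whose rate function depends on the level, followed by regimes where the leading asymptotics are those of the Ginibre process. Our results give such a crossover for Lipschitz statistics, without symmetry, in any dimension and for any admissible interval. To our knowledge, the function \eqref{eq:Phi} and Theorems \ref{th:laplace}--\ref{th:ldp} are new even for the first excited level on a flat surface. As a by-product, Theorem \ref{th:laplace} gives the central limit theorem for $n=1$, where the variance is bounded and the criterion \cite{Soshnikov02} used in \cite{Kor26} does not apply.

As in \cite{Berman18}, we differentiate the logarithm of the Laplace transform twice and obtain a variance for a weighted space of sections. Two things are different here. The weight $e^{s\sqrt pf}$ varies by a non-negligible factor over one magnetic length, so it survives in the scaling limit. Moreover, no $\bar\partial$-estimates are available for the weighted space. We control that space through the idempotent $e^{s\sqrt pf/2}P_pe^{-s\sqrt pf/2}$. This requires decay of the kernel of $P_p$ like $e^{-\tau\sqrt p\,d(x,y)}$ for every $\tau$, whereas \cite{Kor22} gives it for some $\tau>0$. We prove the estimate that we need. For holomorphic Bergman kernels, stronger bounds are due to Christ \cite{Christ18}.

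On a general manifold, our results stop at $t=O(\sqrt p)$. For flat tori with constant $\bB$ and $V$ we go further in Proposition \ref{p:torus}. There the form $r|\cdot|_\bB^2$ governs $\sqrt p\ll t\ll p$ for smooth test functions, and the large deviation principle with speed $pN_p$ is the same as for the lowest level. So for higher levels the variance cannot be read off from that principle.

Section \ref{s2} contains the facts on exponential tilting that we use. Section \ref{s3} is devoted to the weighted spectral projections, and Section \ref{s4} to the proofs of the four theorems. In Section \ref{s5} we compute $\Phi$ for a single level and for surfaces, and treat flat tori.

\section{Tilted determinantal point processes}\label{s2}

Let $P$ be a locally trace class orthogonal projection on the $L^2$ sections of a Hermitian line bundle. It defines a determinantal process, with linear statistics $\cN[G]$. For every bounded complex function $G$ with compact support,
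\begin{equation}\label{eq:fred}
\EE\,e^{\cN[G]}=\det\big(1+P(e^G-1)P\big)=\det\nolimits_{\Ran P}(Pe^GP).
\end{equation}
See \cite{Soshnikov00}, and \cite{Berman18,Kor26} for the case of line bundles.

For a bounded real $F$ with compact support, let $\PP_F$ be the probability measure with density $e^{\cN[F]}/\EE e^{\cN[F]}$. Let $\Pi_F$ be the orthogonal projection onto $e^{F/2}\Ran P$. The following facts are standard; for (i), see \cite{Bufetov12}.

\begin{lem}\label{l:tilt}
Let $G,G'$ be bounded real functions with compact support.
\begin{enumerate}
\item[(i)] The measure $\PP_F$ is the determinantal process of $\Pi_F$.
\item[(ii)] The covariance of $\cN[G]$ and $\cN[G']$ under $\PP_F$ equals
\[
\frac12\iint|\Pi_F(x,y)|^2\,(G(x)-G(y))\,(G'(x)-G'(y)).
\]
\item[(iii)] We have
\[
\big|\EE_Fe^{i\cN[G]}\big|\le\exp\Big(-\frac14\iint|\Pi_F(x,y)|^2\,\big|e^{iG(x)}-e^{iG(y)}\big|^2\Big).
\]
\end{enumerate}
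\end{lem}

\begin{proof}
The map $U=e^{F/2}(Pe^FP)^{-1/2}$ is an isometry of $\Ran P$ onto $\Ran\Pi_F$. By \eqref{eq:fred}, $\EE_Fe^{\cN[G]}=\det(U^*e^GU)$. This is \eqref{eq:fred} for $\Pi_F$, which proves (i). Statement (ii) is the polarized variance formula for a projection kernel.

For (iii), write $\Pi=\Pi_F$, $S=\Pi e^{iG}\Pi$ and $C_\pm=(1-\Pi)e^{\pm iG}\Pi$. On $\Ran\Pi$ we have $S^*S=1-C_+^*C_+$ and $SS^*=1-C_-^*C_-$. Hence
\[
|\det S|^4\le\exp\big(-\|C_+\|_{HS}^2-\|C_-\|_{HS}^2\big)=\exp\big(-\|[e^{iG},\Pi]\|_{HS}^2\big).\qedhere
\]
\end{proof}

\section{Asymptotic behavior of the weighted projections}\label{s3}

\subsection{The model operator}
We use the classical separation into cyclotron and guiding center variables. Fix $x$ and an adapted frame. Put $z_j=Z_{2j-1}+iZ_{2j}$, $\rho=(2\pi)^{-n}a_1\cdots a_n$ and
\[
b_j=\frac1{\sqrt{2a_j}}\Big(2\frac\partial{\partial\bar z_j}+\frac{a_j}2z_j\Big),\qquad
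c_j=\frac1{\sqrt{2a_j}}\Big(2\frac\partial{\partial z_j}+\frac{a_j}2\bar z_j\Big).
\]
These are $2n$ independent annihilation operators, and
\[
\cH_x=\sum_ja_j(2b_j^*b_j+1)+V(x),\qquad b_j+c_j^*=\sqrt{a_j/2}\;z_j .
\]
The functions
\[
\psi_{\bk\bl}=\frac{(b^*)^\bk(c^*)^\bl}{\sqrt{\bk!\,\bl!}}\;\rho^{1/2}e^{-\sum_ja_j|z_j|^2/4}
\]
form an orthonormal basis of $L^2(T_xX)$, and $\psi_{\bk\bl}(0)=(-1)^{|\bk|}\rho^{1/2}\delta_{\bk\bl}$.

Let $\cF$ be the Fock space of entire functions on $\CC^n$ that are square integrable for $\pi^{-n}e^{-|\zeta|^2}d\zeta$. Its standard basis is $\phi_\bk=\zeta^\bk/\sqrt{\bk!}$. We identify $L^2(T_xX)$ with $\cF\otimes\cF$ by $\psi_{\bk\bl}\mapsto\phi_\bk\otimes\phi_\bl$. Then $b_j=\partial/\partial\zeta_j$ and $b_j^*=\zeta_j$ act on the first factor, and the magnetic translations act on the second. Also $\cP_x=\varpi\otimes1$, where $\varpi$ is the orthogonal projection onto $\cF_\cK=\operatorname{span}\{\phi_\bk:\bk\in\cK\}$.

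Multiplication by $\xi\in T_x^*X$ is the sum of an operator on the second factor and of $A_\xi\otimes1$, where
\[
A_\xi=\sum_j(w_jb_j^*+\bar w_jb_j)
\]
and $w$ is given by \eqref{eq:w}. If $\phi$ is a polynomial times the exponential of a linear function, then
\begin{equation}\label{eq:weyl}
(e^{tA_\xi}\phi)(\zeta)=e^{t^2|w|^2/2+tw\cdot\zeta}\,\phi(\zeta+t\bar w),\qquad t\in\CC .
\end{equation}
Let $\varpi_\xi$ be the orthogonal projection onto $e^{A_\xi/2}\cF_\cK$.

\begin{lem}\label{l:model}
We have $\Pi_{x,\xi}=\varpi_\xi\otimes1$ and $\Pi_{x,\xi}(0,0)=r\rho$. For all $\xi,\eta\in T_x^*X$,
\begin{equation}\label{eq:hess}
\frac{d^2}{dt^2}\Big|_{t=0}\Phi_x(\xi+t\eta)=\frac1{2\rho}\int_{T_xX}|\Pi_{x,\xi}(0,Z)|^2\,\eta(Z)^2\,dZ .
\end{equation}
\end{lem}

\begin{proof}
The identity $e^{t\xi}\cP_xe^{-t\xi}=(e^{tA_\xi}\varpi e^{-tA_\xi})\otimes1$ holds for imaginary $t$. Both sides are entire functions of $t$ with values in bounded operators, so it holds for $t=1/2$. Hence $\Pi_{x,\xi}=\varpi_\xi\otimes1$.

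If $S$ has finite rank and its range consists of polynomials times exponentials, then
\begin{equation}\label{eq:HS}
\int|(S\otimes1)(0,Z)|^2dZ=\sum_{\bk,\bl}|((S\otimes1)\psi_{\bk\bl})(0)|^2=\rho\,\|S\|_{HS}^2 .
\end{equation}
Taking $S=\varpi_\xi$ gives $\Pi_{x,\xi}(0,0)=r\rho$.

By \eqref{eq:weyl}, $\langle e^{A_\xi}\phi_\bk,\phi_\bl\rangle=e^{|w|^2/2}\langle\phi_\bk(\cdot+\bar w),\phi_\bl(\cdot+\bar w)\rangle$. Therefore
\[
\Phi_x(\xi)=\log\det\big(\langle e^{A_\xi}\phi_\bk,\phi_\bl\rangle\big)_{\bk,\bl\in\cK}.
\]
Formula \eqref{eq:weyl} also gives $e^{A_{\xi+t\eta}}=e^{A_\xi/2}e^{tA_\eta}e^{A_\xi/2}$. Passing to an orthonormal basis of $\Ran\varpi_\xi$, we obtain
\[
\Phi_x(\xi+t\eta)=\Phi_x(\xi)+\log\det\nolimits_{\Ran\varpi_\xi}\big(\varpi_\xi e^{tA_\eta}\varpi_\xi\big).
\]
The second derivative at $t=0$ is
\[
\Tr(\varpi_\xi A_\eta^2\varpi_\xi)-\Tr\big((\varpi_\xi A_\eta\varpi_\xi)^2\big)=\tfrac12\|[A_\eta,\varpi_\xi]\|_{HS}^2 .
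\]
Finally, $[A_\eta,\varpi_\xi]\otimes1=[\eta,\Pi_{x,\xi}]$, and the kernel of this operator at $(0,Z)$ is $-\eta(Z)\Pi_{x,\xi}(0,Z)$. Now \eqref{eq:HS} gives \eqref{eq:hess}.
\end{proof}

Let $\Gamma\subset\CC$ be the circle with diameter $[\alpha,\beta]$. It has positive distance from $\Sigma$.

\begin{lem}\label{l:res}
For every $\tau>0$ there is $C_\tau$ such that, for all $x\in X$, $z\in\Gamma$ and $R\ge1$,
\[
\big\|1_{\{|Z|\le1\}}(\cH_x-z)^{-1}1_{\{|Z|\ge R\}}\big\|\le C_\tau e^{-\tau R}.
\]
\end{lem}

\begin{proof}
For $\xi\in T_x^*X$ and $t\in\CC$, consider the operator on $\cF$
\[
h(t)=\sum_ja_j\big(2(b_j^*+t\bar w_j)(b_j-tw_j)+1\big)+V(x).
\]
It is a perturbation of the harmonic oscillator with relative bound zero, so it has compact resolvent. Its adjoint has the eigenvectors $(\zeta-\bar t\bar w)^\bk e^{-\bar tw\cdot\zeta}$, with eigenvalues $\Lambda_\bk(x)$. These vectors span a dense subspace, so the spectrum of $h(t)$ is contained in $\Sigma$.

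This argument applies to all $(a_1,\dots,a_n,V)$ in the compact closure of the set of their values on $X$. By continuity, $(h(1)-z)^{-1}$ is bounded uniformly for $x\in X$, $z\in\Gamma$ and $\xi$ of bounded length.

For imaginary $t$ we have $e^{t\xi}(\cH_x-z)^{-1}e^{-t\xi}=(h(t)-z)^{-1}\otimes1$. Matrix elements between compactly supported functions are entire in $t$ on both sides. Hence $e^\xi(\cH_x-z)^{-1}e^{-\xi}$ is bounded with the same uniformity. To conclude, cover $\{|Z|\ge R\}$ by the half-spaces $\{\pm Z_l\ge R/\sqrt{2n}\}$ and use $\xi=\mp\tau\sqrt{2n}\,Z_l$ on each.
\end{proof}

\subsection{Off-diagonal decay}
From now on we give $X$ the metric $pg$, with distance $d_p=\sqrt p\,d$, balls $B_p$ and volume $dv_p=p^ndv_X$. Kernels are taken with respect to $dv_p$. By Bishop's inequality, for every $\delta>0$ and all large $p$,
\begin{equation}\label{eq:vol}
\sup_x\int_Xe^{-\delta d_p(x,y)}dv_p(y)\le C_\delta .
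\end{equation}

Near $x$ we use the chart $Z\mapsto\exp_x(Z/\sqrt p)$ and trivialize $L^p$ by radial parallel transport. On any fixed ball, the coefficients of $H_p$ and the density of $dv_p$ differ from those of $\cH_x$ and $dZ$ by $O(p^{-1/2})$ in every $C^k$ norm, uniformly in $x$; see \cite[\S4.1]{MM07}. In particular, interior elliptic estimates on unit balls hold with constants independent of $x$ and $p$. We use two results of Kordyukov.

\begin{thm}[\cite{Kor22}, Theorems 1 and 3]\label{th:kor}
In any bounded interval, the spectrum of $H_p$ lies within $O(p^{-1/4})$ of $\Sigma$. In the chart above, $P_p(Z,Z')=\cP_x(Z,Z')+O(p^{-1/2})$, uniformly for $x\in X$ and for $Z,Z'$ in a bounded set.
\end{thm}

Thus $\|(H_p-z)^{-1}\|\le C$ on $\Gamma$ and $P_p(x,x)\le C$ for large $p$.

\begin{prop}\label{p:decay}
For every $\tau>0$ there are $C$ and $p_1$ such that
\[
|P_p(x,y)|\le Ce^{-\tau d_p(x,y)},\qquad x,y\in X,\quad p\ge p_1 .
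\]
\end{prop}

\begin{proof}
We follow the usual scheme of iterating an estimate on one large ball. We claim that there are $R\geq4$ and $p_1$ with the following property. If $p\ge p_1$, $z\in\Gamma$ and $(H_p-z)\sigma=0$ on $B_p(x,R)$, then
\begin{equation}\label{eq:max}
|\sigma(x)|\le e^{-\tau R}\sup_{B_p(x,R)}|\sigma| .
\end{equation}

Suppose that the supremum is $1$. By elliptic estimates, the first two covariant derivatives of $\sigma$ are bounded on $B_p(x,R-1)$, independently of $R$. Take a radial cutoff $\chi$ that equals $1$ for $|Z|\le R-2$ and $0$ for $|Z|\ge R-1$. In the chart,
\[
(\cH_x-z)(\chi\sigma)=[H_p,\chi]\sigma+(\cH_x-H_p)(\chi\sigma).
\]
The first term is supported in $\{|Z|\ge R-2\}$ and has norm at most $CR^n$. The second has norm at most $C_Rp^{-1/2}$. Lemma \ref{l:res} with exponent $\tau+1$ and an elliptic estimate give
\[
|\sigma(x)|\le C\|\sigma\|_{L^2(|Z|\le1)}\le C_\tau R^ne^{-(\tau+1)R}+C_Rp^{-1/2}.
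\]
Choosing first $R$ and then $p_1$ proves \eqref{eq:max}.

Now let $\theta$ be a section of $L^2$ norm $1$ supported in $B_p(y,1)$, and put $\sigma=(H_p-z)^{-1}\theta$. Then $|\sigma|\le C$ outside $B_p(y,2)$. Iterating \eqref{eq:max} gives $|\sigma(x)|\le Ce^{-\tau d_p(x,y)}$ there. Integration over $\Gamma$ gives the same bound for $P_p\theta$. This bound also holds in $B_p(y,2)$, since $|P_p\theta(x)|^2\le P_p(x,x)$. Hence
\[
\|P_p(x,\cdot)\|_{L^2(B_p(y,1))}\le Ce^{-\tau d_p(x,y)} .
\]
Square this, integrate in $y$ with a weight, and use \eqref{eq:vol}. The result is $\|e^{(\tau-1)d_p(x,\cdot)}P_p(x,\cdot)\|_{L^2}\le C$. The identity $P_p^2=P_p$ and the Cauchy-Schwarz inequality now prove the proposition with $\tau-1$ in place of $\tau$. This suffices, since $\tau$ is arbitrary.
\end{proof}

\subsection{The weighted projections}
Let $\Lip_p(\ell)$ be the set of real compactly supported functions that are $\ell$-Lipschitz for $d_p$. We apply the notation $\Pi_F$ of Section \ref{s2} to $P=P_p$. The constants below do not depend on $\sup|F|$, which will be of order $\sqrt p$.

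\begin{prop}\label{p:weight}
For every $\ell$ there are $C,\delta>0$ and $p_1$ with the following property. For $p\ge p_1$ and $F,G\in\Lip_p(\ell)$, the kernel $\Pi_{F+sG}(x,y)$ extends holomorphically in $s$ to the disc $|s|<\delta$, and there
\[
|\Pi_{F+sG}(x,y)|\le Ce^{-\delta d_p(x,y)} .
\]
\end{prop}

\begin{proof}
Put $Q_F=e^{F/2}P_pe^{-F/2}$ and $T_s=Q_{F+sG}Q_{-F-sG}$. By Proposition \ref{p:decay},
\begin{equation}\label{eq:Q}
|Q_{\pm(F+sG)}(x,y)|\le Ce^{-3d_p(x,y)},\qquad |s|\le1 .
\end{equation}

For real $s$, the operator $Q=Q_{F+sG}$ is an idempotent with the same range as $\Pi_{F+sG}$, and $T_s=QQ^*$. For $\theta\in\Ran Q$ we have $\|\theta\|^2=\langle\theta,Q^*\theta\rangle\le\|\theta\|\,\|Q^*\theta\|$. So $T_s\ge1$ on $\Ran Q$, while $T_s=0$ on the orthogonal complement. It follows that
\begin{equation}\label{eq:riesz}
\Pi_{F+sG}=1-\frac1{2\pi i}\oint_{|\lambda|=1/2}(\lambda-T_s)^{-1}d\lambda .
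\end{equation}
We also have
\begin{equation}\label{eq:sandwich}
\Pi_{F+sG}=Q_{F+sG}\,\Pi_{F+sG}\,Q_{-F-sG}.
\end{equation}

Let $\vartheta$ be a bounded real function that is $1$-Lipschitz for $d_p$. By \eqref{eq:Q}, \eqref{eq:vol} and Schur's test, the holomorphic family $e^{t\vartheta}T_se^{-t\vartheta}$ is bounded by a constant $C_1$ for $|s|,|t|\le1$. By Cauchy's estimate there is $\delta\in(0,1)$, depending only on $C_1$, such that
\[
\|e^{t\vartheta}T_se^{-t\vartheta}-T_0\|\le\tfrac14,\qquad |s|,|t|\le\delta .
\]
Since $\|(\lambda-T_0)^{-1}\|\le2$ for $|\lambda|=1/2$, formula \eqref{eq:riesz} defines a holomorphic extension in $s$ with
\[
\|e^{\delta\vartheta}\Pi_{F+sG}e^{-\delta\vartheta}\|\le3 .
\]
The identity \eqref{eq:sandwich} persists for complex $s$ and defines the kernel.

Given $x$ and $y$, take $\vartheta=\min(d_p(\cdot,y),d_p(x,y))$. Then \eqref{eq:sandwich} and \eqref{eq:Q} give
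\[
|\Pi_{F+sG}(x,y)|\le3\,\|Q_{F+sG}(x,\cdot)e^{-\delta\vartheta}\|\;\|e^{\delta\vartheta}Q_{-F-sG}(\cdot,y)\|\le Ce^{-\delta d_p(x,y)}.\qedhere
\]
\end{proof}

We say that a sequence $F_p\in\Lip_p(\ell)$ has \emph{slope} $\xi\in T_x^*X$ at $x$ if
\[
F_p(\exp_x(Z/\sqrt p))-F_p(x)\to\xi(Z)\qquad\text{for all }Z\in T_xX .
\]

\begin{prop}\label{p:local}
If $F_p$ has slope $\xi$ at $x$, then $\Pi_{F_p}(Z,Z')\to\Pi_{x,\xi}(Z,Z')$ for all $Z,Z'\in T_xX$.
\end{prop}

\begin{proof}
Write $Q=Q_{F_p}$. The spectrum of $QQ^*$ lies in $\{0\}\cup[1,C_1]$. Put $q_m(\lambda)=1-(1-\lambda/C_1)^m$. Then $\|\Pi_{F_p}-q_m(QQ^*)\|\le(1-1/C_1)^m$. By \eqref{eq:sandwich} and \eqref{eq:Q}, the kernels of $\Pi_{F_p}$ and of $Q\,q_m(QQ^*)\,Q^*$ differ by at most $C(1-1/C_1)^m$, uniformly in $p$. After enlarging $C_1$, the same holds in the model, with $Q$ replaced by $e^{\xi/2}\cP_xe^{-\xi/2}$.

For fixed $m$, the kernel of $Q\,q_m(QQ^*)\,Q^*$ is a finite linear combination of iterated integrals of the kernels of $Q$ and $Q^*$. By \eqref{eq:Q} and \eqref{eq:vol}, the part of each integral where some variable lies outside $B_p(x,R)$ tends to zero as $R\to\infty$, uniformly in $p$. On $B_p(x,R)$ the integrand is bounded. It converges pointwise to its model counterpart, by Theorem \ref{th:kor} and the assumption on $F_p$. It remains to let $p$, $R$ and $m$ tend to infinity, in this order.
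\end{proof}

\section{Proofs of the main results}\label{s4}

\begin{proof}[Proof of Theorem \ref{th:Phi}]
We have $\phi_\bk(\zeta+w)=\sum_\bm t_{\bk\bm}w^{\bk-\bm}\phi_\bm(\zeta)$, where
\[
t_{\bk\bm}=\frac{\sqrt{\bk!/\bm!}}{(\bk-\bm)!}\quad\text{if }\bm\le\bk\text{ componentwise},
\]
and $t_{\bk\bm}=0$ otherwise. The Cauchy-Binet formula gives
\begin{equation}\label{eq:CB}
D(u)=\sum_{\mathcal M\subset\ZZ_+^n,\ |\mathcal M|=r}\big(\det(t_{\bk\bm})_{\bk\in\cK,\,\bm\in\mathcal M}\big)^2\;u^{\sum_{\bk\in\cK}\bk-\sum_{\bm\in\mathcal M}\bm}.
\end{equation}
A minor can be non-zero only if some bijection $\cK\to\mathcal M$ does not increase any coordinate of any element. So $D$ is a polynomial with non-negative coefficients. The constant term comes from $\mathcal M=\cK$ and equals $1$. The terms linear in $u_j$ come from replacing one $\bk\in\cK$ by $\bk-\epsilon_j\notin\cK$, and each contributes $k_ju_j$. Thus
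\[
D(u)=1+\sum_j\gamma_ju_j+O(|u|^2),\qquad u\to0 .
\]
Since the $a_j$ are bounded above and away from zero, \eqref{eq:two} follows.

The function $\Phi_x$ vanishes to second order at $0$. By \eqref{eq:hess}, its Hessian does not depend on the frame, so neither does $\Phi_x$. The Hessian is positive definite, because $\Pi_{x,\xi}(0,\cdot)$ is continuous and non-zero at the origin. If $x_i\to x$, adapted frames at $x_i$ have a subsequence converging to an adapted frame at $x$. This gives continuity on $T^*X$.

If $\gamma_j=0$, then $\cF_\cK$ is invariant under $\partial/\partial\zeta_j$. Suppose that $\gamma_ju_j=0$ for all $j$. Then translation by $w$ is a unipotent map of $\cF_\cK$ to itself, and $D(u)=1$.

If $0\in\cK$, then $\cK=\{\bk:\Lambda_\bk(x)<\beta\}$. So all $\gamma_j$ vanish and $D\equiv1$. If $0\notin\cK$, a minimal element of $\cK$ shows that some $\gamma_j$ is positive. Then the form
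\[
|\xi|_I^2-r|\xi|_\bB^2=4\sum_j\gamma_ju_j\geq0
\]
is non-zero at every point, and it is positive definite if $n=1$.

By \eqref{eq:two}, the ratio $4\Psi(s)/s^2$ tends to $\int|df|_I^2\,\Omega$ as $s\to0$ and to $r\int|df|_\bB^2\,\Omega$ as $s\to\infty$. So if $\Psi$ is quadratic, then $|df|_I^2=r|df|_\bB^2$ almost everywhere. Conversely, this equality makes the logarithmic term of $\Phi_x(s\,df_x)$ vanish almost everywhere, as we have just seen. The last assertion of the theorem follows from the preceding paragraph.
\end{proof}

For a real Lipschitz function $f$ with compact support, put $G_p=\sqrt p\,f$. Its Lipschitz constant for $d_p$ does not depend on $p$. It has slope $df_x$ wherever $f$ is differentiable, hence almost everywhere.

\begin{lem}\label{l:K}
Let $F_p,G_p\in\Lip_p(\ell)$, with $G_p$ as above, and put
\[
K_p(t)=M_p^{-1}\log\EE_{F_p}e^{t\cN_p[G_p]} .
\]
For $p\geq p_1$, the function $K_p$ extends holomorphically to $|t|<\delta$, and $|K_p''|\le C\operatorname{vol}_g(\operatorname{supp}f)$ there. The constants $C,\delta,p_1$ depend only on $\ell$. If $F_p$ has slope $s\,df_x$ at almost every $x$, then $K_p''(0)\to\Psi''(s)$.
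\end{lem}

\begin{proof}
By Lemma \ref{l:tilt}, for real $t$ we have $K_p''(t)=(2\pi)^n\int_Xj_p(t,x)\,dv_X(x)$, where
\[
j_p(t,x)=\frac12\int_X\Pi_{F_p+tG_p}(x,y)\,\Pi_{F_p+tG_p}(y,x)\,(G_p(x)-G_p(y))^2\,dv_p(y).
\]
By Proposition \ref{p:weight}, the integrand is holomorphic for $|t|<\delta$ and bounded by $Ce^{-\delta d_p(x,y)}$. It vanishes unless $x$ or $y$ lies in $\operatorname{supp}f$. Together with \eqref{eq:vol}, this proves the first assertion. It also gives
\[
|j_p(0,x)|\le C\exp\big(-\tfrac12\delta\sqrt p\,d(x,\operatorname{supp}f)\big).
\]
The volume of balls in $X$ grows at most exponentially, so for large $p$ these functions have a common integrable majorant.

By Proposition \ref{p:local} and \eqref{eq:hess}, for almost every $x$,
\[
j_p(0,x)\to\frac12\int_{T_xX}|\Pi_{x,s\,df_x}(0,Z)|^2\,df_x(Z)^2\,dZ=\rho(x)\frac{d^2}{ds^2}\Phi_x(s\,df_x).
\]
Since $(2\pi)^n\rho\,dv_X=\Omega$, dominated convergence completes the proof.
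\end{proof}

\begin{proof}[Proof of Theorem \ref{th:laplace}]
Apply Lemma \ref{l:K} with $F_p=sG_p$. Then $K_p''(t)=\Psi_p''(s+t)$, so $\Psi_p''(s)\to\Psi''(s)$ for every real $s$. By Cauchy's estimates, each derivative of $\Psi_p''$ is bounded on compact intervals, uniformly in large $p$. Hence $\Psi_p''\to\Psi''$ with all derivatives, locally uniformly. The functions $\Psi_p$ and $\Psi$ vanish at $0$ together with their first derivatives, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cond}]
By \eqref{eq:hess} we have $\Psi''>0$, and $\Psi$ grows quadratically. So $s$ exists and is unique. For large $p$ there is $s_p$ with $\Psi_p'(s_p)=y$, and $s_p\to s$. Put
\[
W_p=\tN_p[G_p]-yM_p,\qquad\sigma^2=\Psi''(s),
\]
so that $\mathcal E_p=\{W_p\ge0\}$.

Fix $x\in X$ and a compactly supported Lipschitz function $h\le0$ on $T_xX$. Define $h_p$ by $h_p(\exp_x(Z/\sqrt p))=h(Z)$, and put $F_p=s_pG_p+h_p$. These functions are uniformly Lipschitz for $d_p$. Changing the measure twice, we obtain
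\begin{equation}\label{eq:change}
\EE\big[e^{\cN_p[h_p]}1_{\mathcal E_p}\big]=e^{M_p(\Psi_p(s_p)-s_py)}\;\EE_{s_pG_p}\big[e^{\cN_p[h_p]}\big]\;\EE_{F_p}\big[e^{-s_pW_p}1_{W_p\ge0}\big].
\end{equation}
We claim that, for every such $h$,
\begin{equation}\label{eq:BR}
\sqrt{M_p}\;\EE_{F_p}\big[e^{-s_pW_p}1_{W_p\ge0}\big]\to\frac1{s\sigma\sqrt{2\pi}} .
\end{equation}
This is an estimate of Bahadur-Rao type \cite{BR60}. We prove it by the classical Fourier method for local limit theorems; compare \cite[Chapter 10]{Breiman}.

First, $\EE_{s_pG_p}W_p=0$. The derivative of $\EE_{s_pG_p+th_p}W_p$ in $t\in[0,1]$ is the covariance of $\cN_p[h_p]$ and $\cN_p[G_p]$. It is $O(1)$ by Lemma \ref{l:tilt}(ii) and Proposition \ref{p:weight}, because the support of $h_p$ has bounded volume for $dv_p$. Hence $\EE_{F_p}W_p=O(1)$.

Next, let $\varphi_p(\theta)=\EE_{F_p}e^{i\theta W_p}$. The sequence $F_p$ has slope $s\,df_{x'}$ at almost every $x'$. By Lemma \ref{l:K}, for small real $\theta$,
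\[
\log\varphi_p(\theta)=i\theta\,\EE_{F_p}W_p-\tfrac12M_p(\sigma^2+o(1))\theta^2+O(M_p|\theta|^3).
\]
Therefore $\varphi_p(\theta/\sqrt{M_p})\to e^{-\sigma^2\theta^2/2}$. Also, for some $\delta_1>0$ and all large $p$, we have $|\varphi_p(\theta)|\le e^{-\sigma^2M_p\theta^2/4}$ when $|\theta|\le\delta_1$.

Now let $\theta_p\to\theta\ne0$. Lemma \ref{l:tilt}(iii), Proposition \ref{p:local} and Fatou's lemma give
\[
\liminf_{p\to\infty}\frac{-\log|\varphi_p(\theta_p)|}{p^n}\ge\frac14\int_X\int_{T_{x'}X}|\Pi_{x',s\,df_{x'}}(0,Z)|^2\,\big|e^{i\theta\,df_{x'}(Z)}-1\big|^2\,dZ\,dv_X(x').
\]
The right-hand side is positive, since $df\ne0$ on a set of positive measure and the kernel does not vanish at the origin. So $\varphi_p$ is exponentially small in $M_p$, uniformly on compact subsets of $\RR\setminus\{0\}$.

These estimates show that $\sqrt{M_p}\int\chi\varphi_p\,d\theta\to\chi(0)\sqrt{2\pi}/\sigma$ for every $\chi\in C_c(\RR)$. Let $\mu_p$ be $\sqrt{M_p}$ times the law of $W_p$ under $\PP_{F_p}$. The function
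\[
\kappa(t)=\frac{\sin^2t}{t^2}+\frac{\cos^2t}{(t-\pi/2)^2}
\]
is integrable, is bounded below by $c/(1+t^2)$, and has Fourier transform in $C_c(\RR)$. By Fourier inversion, the Fourier transforms of the finite measures $\kappa\mu_p$ converge pointwise to that of $\kappa\,dt/(\sigma\sqrt{2\pi})$. By L\'evy's theorem, the measures converge weakly. For $s'>0$, the function $e^{-s't}1_{t\ge0}/\kappa(t)$ is bounded and has only one discontinuity, so we may integrate it against them. Taking $s'$ slightly larger and slightly smaller than $s$ proves \eqref{eq:BR}.

Formulas \eqref{eq:change} and \eqref{eq:BR} with $h=0$ prove (i). Dividing \eqref{eq:change} by its case $h=0$, we get
\[
\EE\big[e^{\cN_p[h_p]}\,\big|\,\mathcal E_p\big]=(1+o(1))\,\EE_{s_pG_p}\big[e^{\cN_p[h_p]}\big].
\]
If $f$ is differentiable at $x$, then the kernel of $\Pi_{s_pG_p}$ converges boundedly to that of $\Pi_{x,s\,df_x}$, by Propositions \ref{p:weight} and \ref{p:local}. Expand the last expectation in its Fredholm series and use Hadamard's inequality. It converges to the Laplace functional of the process of $\Pi_{x,s\,df_x}$, evaluated at $h$. This proves (ii).

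For (iii), the projection $\Pi_{x,\xi}=\varpi_\xi\otimes1$ commutes with the magnetic translations. So its process is stationary, and its intensity is $r\rho$ by Lemma \ref{l:model}. Let $\xi'$ be the real covector that corresponds to $-iw/2$ under \eqref{eq:w}. By \eqref{eq:weyl},
\[
e^{A_\xi/2}\phi=e^{|w|^2/4}\,e^{iA_{\xi'}}\big(\phi(\cdot+\bar w)\big).
\]
Hence
\begin{equation}\label{eq:window}
e^{-i\xi'}\Pi_{x,\xi}\,e^{i\xi'}=\widehat\varpi_w\otimes1,\qquad\Ran\widehat\varpi_w=\operatorname{span}\{(\zeta+\bar w)^\bk:\bk\in\cK\},
\end{equation}
where $\widehat\varpi_w$ is an orthogonal projection. Conjugation by $e^{i\xi'}$ does not change the correlation functions. If $0\in\cK$, then $\widehat\varpi_w=\varpi$, and the two laws agree.

Suppose that $0\notin\cK$ and that the laws agree for some $\xi$. The two-point functions then give $|\Pi_{x,\xi}(0,Z)|=|\cP_x(0,Z)|$. By \eqref{eq:hess},
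\[
\frac{d^2}{dt^2}\Big|_{t=1}\Phi_x(t\xi)=\frac12|\xi|_I^2 .
\]
After multiplication by $D(u)^2$, this is a polynomial equation in $\xi$. It does not hold identically, because $\Phi_x$ is not quadratic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ldp}]
We use the following form of the G\"artner-Ellis theorem \cite[Corollary 4.6.14]{DZ}. Let a sequence of laws on a locally convex Hausdorff space be exponentially tight. Suppose that the limit of its scaled logarithmic Laplace transforms exists on the dual space and is finite and Gateaux differentiable. Then the large deviation principle holds, and the Legendre transform of this limit is a good rate function for it.

The dual space $H^m(X)$ embeds compactly in $C^1(X)$. By Theorem \ref{th:laplace},
\[
M_p^{-1}\log\EE e^{M_p\langle\nu_p,f\rangle}\to\int_X\Phi_x(df_x)\,\Omega,\qquad f\in H^m(X).
\]
This limit is finite and Gateaux differentiable.

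To prove exponential tightness, fix $x_0\in X$. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $(X,g)$ that vanish at $x_0$. For distributions $\nu$ with $\langle\nu,1\rangle=0$, put $\|\nu\|_*=\sup\langle\nu,f\rangle$, the supremum being over $f\in\mathcal L\cap H^m$. The balls of this norm are compact in $H^{-m}(X)$. By Lemma \ref{l:K},
\[
\EE e^{M_p\langle\nu_p,f\rangle}\le e^{CM_p}\qquad\text{uniformly in }f\in\mathcal L .
\]
By the Kolmogorov-Tikhomirov entropy bound \cite{KT59}, the set $\mathcal L$ contains an $\varepsilon$-net for the uniform norm with at most $\exp(C\varepsilon^{-2n})$ elements. Take $\varepsilon=p^{-1/2}$. The total variation of $\nu_p$ is at most $C\sqrt p$, so replacing $f$ by the nearest point of the net changes $\langle\nu_p,f\rangle$ by at most $C$. Chebyshev's inequality and a union bound give
\[
\PP(\|\nu_p\|_*>R)\le e^{-(R-C)M_p}
\]
with $C$ independent of $R$. This proves exponential tightness.

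It remains to identify the rate function. Since $0\le\Phi_x(\xi)\le C|\xi|^2$, the functional $\mathcal J(\eta)=\int\Phi_x(\eta_x)\,\Omega$ is convex and continuous on the space of $L^2$ one-forms. Its conjugate is $\mathcal J^*(v)=\int\Phi_x^*(v(x))\,\Omega$. By Fenchel-Rockafellar duality \cite{ET},
\[
(\mathcal J\circ d)^*(\nu)=\min\{\mathcal J^*(v):d^*v=\nu\}=\mathcal I(\nu).\qedhere
\]
\end{proof}

\section{Some particular cases of the formula \eqref{eq:Phi}}\label{s5}

\subsection{A single level}
If $\cK=\{\bk\}$, then \eqref{eq:CB} factors, and
\[
\Phi_x(\xi)=\sum_{j=1}^n\Big(\frac{u_j}2+\log L_{k_j}(-u_j)\Big),
\]
where $L_k(-u)=\sum_i\binom ki u^i/i!$ is the Laguerre polynomial. We have $\log L_k(-u)=ku-\frac14k(k+1)u^2+O(u^3)$. So for the $k$th level on a surface, the fourth cumulant of $\cN_p[f]$ is
\[
-\frac{3k(k+1)}{4\pi p}\int_X|df|_\bB^4\,\Omega+o(p^{-1}).
\]
In this case, by \eqref{eq:window}, the limit in Theorem \ref{th:cond} is the Weyl-Heisenberg ensemble whose window is $(\zeta+\bar w)^k$ in the Fock representation. For $w=0$ it is the process of the $k$th level. As $|w|\to\infty$, the line spanned by the window tends to the constants, and the process tends to the Ginibre process.

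\subsection{Surfaces}
If $n=1$, then $\cK=\{k,k+1,\dots,k+r-1\}$, where $k$ is the number of levels below $I$. Here $|\xi|_I^2=(2k+r)|\xi|_\bB^2$.

\begin{prop}\label{p:wishart}
Let $n=1$ and $k\ge1$. Let $\lambda_{\min}$ be the smallest eigenvalue of $YY^*$, where $Y$ is a $k\times(k+r)$ matrix of independent standard complex Gaussian variables. Then
\[
\Phi_x(\xi)=\frac14|\xi|_I^2+\log\PP\Big(\lambda_{\min}>\frac12|\xi|_\bB^2\Big).
\]
\end{prop}

\begin{proof}
We must show that $D(u)=e^{ku}\PP(\lambda_{\min}>u)$. We first reduce $D$ to a determinant of Charlier type. The relation between such determinants and $\lambda_{\min}$ is known from the theory of random words \cite{TW01}, and we include a short derivation. Below, $\doteq$ means equality up to a non-zero factor independent of $u>0$.

Put $m=k+r$. Let $S$ be translation by $\sqrt u$ on the polynomials of degree less than $m$, so that $\det S=1$. Then $D(u)$ is the principal minor of $S^*S$ with indices in $\cK$. By Jacobi's identity, it equals the principal minor of $(S^*S)^{-1}$ with indices $0,\dots,k-1$. The operator $(S^{-1})^*$ is multiplication by $e^{-\sqrt u\zeta}$ followed by truncation to degree less than $m$. With the notation $(l)_i=l(l-1)\cdots(l-i+1)$, this gives
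\[
D(u)\doteq u^{-k(k-1)/2}\det\Big(\sum_{l=0}^{m-1}(l)_i\,(l)_j\,\frac{u^l}{l!}\Big)_{0\le i,j<k}.
\]
By column operations, we may replace $(l)_j$ by the polynomial $(m-1-l+j)_j$, which also has degree $j$ in $l$. The binomial theorem gives
\[
\sum_{l=0}^{m-1}(l)_i\,(m-1-l+j)_j\,\frac{u^l}{l!}=\frac{u^ie^u}{(m-1-i)!}\int_u^\infty\lambda^{m-1-i}(\lambda-u)^je^{-\lambda}d\lambda .
\]
The powers of $u$ cancel, and Andr\'eief's identity yields
\[
D(u)\doteq e^{ku}\int_{(u,\infty)^k}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^k\lambda_i^re^{-\lambda_i}\,d\lambda .
\]
The integrand is proportional to the joint density of the eigenvalues of $YY^*$. The constant is fixed by $D(0)=1$.
\end{proof}

Thus, on a surface with $k\geq1$, we have $\Phi_x(\xi)<\frac14|\xi|_I^2$ for all $\xi\ne0$. The density above shows that $\PP(\lambda_{\min}\le u)\sim cu^{r+1}$ as $u\to0$, with $c>0$. So for non-constant $f$, the first non-zero derivative of $\Psi$ at $0$ after the second has order $2r+2$, and it is negative.

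\subsection{Flat tori}
Let $X$ be a flat torus, and let $\bB$ and $V$ be constant. The coordinates $z_j$ define a complex structure on $X$ for which $L$ is holomorphic and positive. Let $\EE^0$ and $\cN_p^0$ refer to the determinantal process of $H^0(X,L^p)$, which is the lowest Landau level.

\begin{prop}\label{p:torus}
In this setting the following statements hold.
\begin{enumerate}
\item[(i)] For all large $p$, all $\ell\geq0$ and all $F\in\Lip_p(\ell)$,
\[
\big|\log\EE e^{\cN_p[F]}-r\log\EE^0e^{\cN_p^0[F]}\big|\le CN_p\log(2+\ell),
\]
where $C$ is independent of $p$, $\ell$ and $F$.
\item[(ii)] If $f$ is real and smooth, $t_p/\sqrt p\to\infty$ and $t_p/p\to0$, then
\[
\log\EE e^{t_p\tN_p[f]}=\frac{M_pt_p^2}{4p}\Big(r\int_X|df|_\bB^2\,\Omega+o(1)\Big).
\]
\item[(iii)] The empirical measures $N_p^{-1}\sum_i\delta_{x_i}$ satisfy a large deviation principle in the weak topology, with speed $pN_p$ and a rate function independent of $I$.
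\end{enumerate}
\end{prop}

\begin{proof}
The operators $b_j=(2pa_j)^{-1/2}(\nabla^{L^p}_{e_{2j-1}}+i\nabla^{L^p}_{e_{2j}})$ are globally defined and satisfy the canonical commutation relations. We have $H_p=\sum_ja_j(2b_j^*b_j+1)+V$. Hence
\[
U:(\sigma_\bk)_{\bk\in\cK}\mapsto\sum_{\bk\in\cK}\frac{(b^*)^\bk}{\sqrt{\bk!}}\,\sigma_\bk
\]
is a unitary map of $H^0(X,L^p)^r$ onto $\Ran P_p$. The $\bk$th component of its inverse is $(\bk!)^{-1/2}\,b^\bk\,q_\bk(b_1^*b_1,\dots,b_n^*b_n)$, where $q_\bk$ is a polynomial equal to $1$ at $\bk$ and to $0$ at the other points of $\cK$. So both $U$ and $U^{-1}$ are differential operators given by fixed polynomials in $b$ and $b^*$.

All the sections involved are annihilated by the elliptic operator $\prod_{\bk\in\cK\cup\{0\}}(H_p-\Lambda_\bk)$. Apply interior estimates on $d_p$-balls of radius $1/(1+\ell)$, on which $F$ oscillates by at most $2$. It follows that the Hermitian forms $\|e^{F/2}U\sigma\|^2$ and $\sum_\bk\|e^{F/2}\sigma_\bk\|^2$ agree up to a factor $(2+\ell)^C$. By \eqref{eq:fred}, their determinants are $\EE e^{\cN_p[F]}$ and $(\EE^0e^{\cN_p^0[F]})^r$. This proves (i).

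For (ii), the derivative of $\log\EE^0e^{t\cN_p^0[f]}$ in $t$ is the integral of $f$ against the Bergman measure of $L^p$, with the metric on $L$ multiplied by $e^{\varepsilon f}$, where $\varepsilon=t/p$. By the diagonal expansion of the Bergman kernel \cite[Theorem 4.1.1]{MM07}, this measure is
\[
M_p\big((\bB-i\varepsilon\partial\bar\partial f)^n/n!+O(p^{-1})\big),
\]
uniformly for small $\varepsilon$. Integrating by parts and then integrating in $t$, we get
\[
\log\EE^0e^{t\cN_p^0[f]}=M_p\Big(t\int_Xf\,\Omega+\frac{t^2}{4p}\int_X|df|_\bB^2\,\Omega+O\Big(\frac{t^3}{p^2}+\frac tp\Big)\Big).
\]
By Theorem \ref{th:kor}, $\EE\cN_p[f]=M_p(r\int f\,\Omega+O(p^{-1/2}))$. Now use (i) with $\ell=Ct_p/\sqrt p$. All the errors are $o(M_pt_p^2/p)$.

For (iii), Berman and Boucksom \cite[Theorems A and B]{BB10} proved that $\frac r{pN_p}\log\EE^0e^{p\cN_p^0[f]}$ converges for every $f\in C(X)$, and that the limit is Gateaux differentiable. Here $N_p/r=\dim H^0(X,L^p)$, so this limit does not involve $I$. By (i), the sequence $\frac1{pN_p}\log\EE e^{p\cN_p[f]}$ has the same limit for Lipschitz $f$. By uniform approximation, it has the same limit for all continuous $f$. The space of probability measures on $X$ is compact, so the G\"artner-Ellis theorem quoted in Section \ref{s4} applies.
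\end{proof}

For the $k$th level on a flat two-dimensional torus and a smooth non-constant $f$, the Laplace transform therefore has two Gaussian regimes, $t\ll\sqrt p$ and $\sqrt p\ll t\ll p$. Their variances are in the ratio $2k+1$ to $1$, and Theorem \ref{th:laplace} describes the passage from one to the other.

\end{document}
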